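# On almost-everywhere optimal classification with nonignorable missing data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-group classification when labels are missing according to the exponential tilting model of Kim and Yu (2011), and neither an instrument nor external data are available. The tilting parameter is then unidentified at every distribution in the model. We show that it can nevertheless be recovered at almost every one. A single kernel-type rule is strongly optimal for every tilt in a given bounded interval, every Hölder continuous baseline function, and almost every regression function. Here "almost every" may refer to a Matérn field, to the uniform law on a Hölder ball, or to any member of a large class of laws that the rule does not know. For Gaussian laws we also find the exact exponent of the best average excess error. When both functions have smoothness $\beta$ in dimension $d$, it is $\min(2\beta,d)/(2\beta+d)$. This equals the exponent for fully labelled data precisely when $\beta\le d/2$.

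**Keywords** Missing data, classification, identifiability, random fields, convergence.

## 1 Introduction

When the chance of observing a response depends on the response itself, the observed data do not usually determine its distribution. Much work has gone into restrictions that remove this ambiguity; see Kim and Yu (2011), Wang et al. (2014), Shao and Wang (2016), Miao et al. (2016), Morikawa and Kim (2021), Bücker (2026), and Lee et al. (2026). A central model in this literature is

$$P\{\delta=1\mid \boldsymbol X=\boldsymbol x,Y=y\}=\big[1+\exp\{g(\boldsymbol x)+\gamma y\}\big]^{-1},\tag{1}$$

where $\delta$ indicates that $Y$ is observed, $g$ is an unspecified function, and $\gamma$ is an unknown tilt.

If the regression function is also unspecified, every value of $\gamma$ fits the observed distribution exactly (Scharfstein et al. (1999)). Consistent methods therefore use something more. Kim and Yu (2011) use external data. Shao and Wang (2016) use an instrument, that is, a covariate that affects $Y$ but is absent from $g$. Others restrict the shape of the response distribution, as in Miao et al. (2016).

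Mojirsheibani (2021) asked whether optimal classification is possible under (1) with none of these aids, and stated a theorem saying that it always is. That statement cannot hold, as Proposition 1 below shows. The later work of Mojirsheibani et al. (2022) assumes an instrument.

This article answers the question, and makes two contributions. The first is that optimal classification is *almost always* possible. We construct one classifier that is strongly optimal for every $\gamma$ in a given interval, every Hölder continuous $g$, and almost every regression function. The function $g$ may depend on all covariates, and may be smoother than, rougher than, or exactly as rough as the regression function. The second contribution is the exact exponent of the optimal rate, which shows when the missing labels slow down learning. We know of no earlier result of either kind for model (1).

The idea is that a wrong tilt mixes the regression function with $g$. The two reconstructed functions then fluctuate together at small scales, and we choose the tilt at which they do not. Using independence of two mechanisms to choose among observationally equivalent models is an idea from causal discovery (Janzing and Schölkopf (2010)). Imposing zero covariance in several regimes resembles identification through heteroskedasticity (Rigobon (2003)). The closest technical work is Datta and Stein (2025), who use local differences to estimate a slope in a linear spatial model with an observed exposure. In our problem neither function is observed, the mixing is nonlinear, and $g$ follows no stochastic model.

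Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2 Main results

### 2.1 Some background

Let $(\boldsymbol X,Y)\in[0,1]^d\times\{0,1\}$, let $\eta(\boldsymbol x)=P\{Y=1\mid\boldsymbol X=\boldsymbol x\}$, and put $f=\log\{\eta/(1-\eta)\}$. The data $\mathbb D_n$ are $n$ iid copies of $(\boldsymbol X,Z)$, where
$$Z=\big(\delta(1-Y),\ \delta Y,\ 1-\delta\big).$$
For a rule $\psi_n$, write $L_n(\psi_n)=P\{\psi_n(\boldsymbol X)\ne Y\mid\mathbb D_n\}$. The best classifier is $I\{f>0\}$, and its error is denoted by $L^*$. We assume (1) and the following throughout.

**Assumption A1.** The law $\mu$ of $\boldsymbol X$ has a density on $[0,1]^d$ that is bounded away from zero and infinity.

**Assumption A2.** $|\gamma|\le M$ for a known $M>0$.

The data determine $p=(p_0,p_1,p_2)=E[Z\mid \boldsymbol X=\cdot\,]$, where
$$p_0=\frac{1}{(1+e^f)(1+e^g)},\qquad p_1=\frac{e^f}{(1+e^f)(1+e^{g+\gamma})},\qquad p_2=e^g(p_0+e^\gamma p_1).\tag{2}$$
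For a candidate tilt $t$ and $p\in(0,\infty)^3$, define
$$G_t(p)=\log\frac{p_2}{p_0+e^tp_1},\qquad F_t(p)=\log\frac{p_1(1+e^{G_t(p)+t})}{p_0(1+e^{G_t(p)})},\tag{3}$$
and put $f_t(\boldsymbol x)=F_t(p(\boldsymbol x))$ and $g_t(\boldsymbol x)=G_t(p(\boldsymbol x))$. Then $(f_\gamma,g_\gamma)=(f,g)$, and substitution in (2) shows that all the triples $(f_t,g_t,t)$ give the same $p$. This known fact has the following consequence.

**Proposition 1** *There are two models, with $\boldsymbol X$ uniform and with $\eta$ and $g$ constant, such that for every $n$ and every rule, $EL_n(\psi_n)-L^*\ge\frac14\tanh(M/2)$ in at least one of them.*

**Remark 1** Both models satisfy the assumptions of Mojirsheibani (2021), so Theorem 3 and Corollary 1 there fail as stated. The calculation preceding equation (54) of that paper treats every candidate selection probability as if it were equal to $E(\delta\mid\boldsymbol X,Y)$.

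### 2.2 A classifier that is optimal almost everywhere

We first say what "almost every" means. Let $C^\sigma$ and $\mathcal H^s$ be the Hölder and $L_2$-Sobolev spaces on the unit cube.

**Definition.** Let $\beta>0$ and $s=\beta+d/2$. A law $\Pi$ is *$\beta$-regular* if it is the law of the continuous version of
$$W=w_0+\sum_{j\ge1}\xi_je_j,\tag{4}$$
where $w_0\in\mathcal H^s$ and the following hold for some $C<\infty$.

- $(e_j)$ is a frame of $\mathcal H^s$, that is, $C^{-1}\|\Lambda\|^2\le\sum_j\Lambda(e_j)^2\le C\|\Lambda\|^2$ for every bounded linear functional $\Lambda$ on $\mathcal H^s$.
- The $\xi_j$ are independent. Each has mean zero, variance one, a bounded density, and $E\exp(\xi_j^2/C)\le2$.

A *link* is a real analytic function $\Psi:\mathbb R\to(0,1)$ with $\Psi'>0$, such as the logistic or normal distribution function. We consider regression functions $\eta=\Psi(W)$. Neither stationarity nor normality is required; see Section 3.

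To define the estimator, fix an integer $k\ge1$ and let $h$ be a power of $1/2$. Let $\mathcal X_h$ consist of the points $\boldsymbol x\in h\mathbb Z^d\cap[0,1)^d$ with $x_1+kh<1$. For a half-open dyadic cube $B\subset[0,1)^d$ of side at least $h$, put
$$\Delta u(\boldsymbol x)=\sum_{i=0}^k(-1)^{k-i}\binom ki u(x_1+ih,x_2,\dots,x_d),\qquad \langle u,v\rangle_B=h^d\sum_{\boldsymbol x\in B\cap\mathcal X_h}u(\boldsymbol x)v(\boldsymbol x),$$
and $\|u\|_B^2=\langle u,u\rangle_B$. Given estimates $\widehat f_t,\widehat g_t$ of $f_t,g_t$, define
$$\widehat S_B(t)=\langle\Delta\widehat f_t,\Delta\widehat g_t\rangle_B,\qquad \widehat\gamma=\operatorname*{argmin}_{|t|\le M}\ \max_B\big|\widehat S_B(t)\big|,\tag{5}$$
taking the smallest minimizer.

For our first result, use the kernel estimator
$$\widehat p(\boldsymbol x)=\frac{\sum_iZ_i\,I\{\|\boldsymbol x-\boldsymbol X_i\|\le n^{-1/(d+2)}\}}{\sum_iI\{\|\boldsymbol x-\boldsymbol X_i\|\le n^{-1/(d+2)}\}},$$
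with $0/0=0$ and with coordinates below $1/n$ raised to $1/n$. In (5), take $\widehat f_t=F_t(\widehat p)$, $\widehat g_t=G_t(\widehat p)$, and any $h=h_n\to0$ with $\log h/\log n\to0$. Finally, put
$$\widehat\eta=\big[1+\exp\{-\widehat f_{\widehat\gamma}\}\big]^{-1},\qquad\widehat\psi_n=I\{\widehat\eta>1/2\}.\tag{6}$$
Apart from the truncation, this is the plug-in rule of Mojirsheibani (2021) with a new estimator of $\gamma$. It uses no knowledge of $\Pi$, $\Psi$, $\mu$, or the smoothness of $g$.

**Theorem 1** *Let $g$ be Hölder continuous of any positive order, let $\Psi$ be any link, and let $\Pi$ be any $\beta$-regular law with $\beta+d/2\le k$. For $\Pi$-almost every $w$, if $\eta=\Psi(w)$, then*
$$\widehat\gamma\to^{a.s.}\gamma,\qquad \|\widehat\eta-\eta\|_\infty\to^{a.s.}0,\qquad L_n(\widehat\psi_n)\to^{a.s.}L^*.$$

In particular $n^{-1}\sum_i\widehat\eta(\boldsymbol X_i)\to^{a.s.}EY$, so the mean studied by Kim and Yu (2011) is recovered too. For identification alone, $g$ needs no regularity.

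**Corollary 1** *There is a functional $\mathcal T$ of the law of $(\boldsymbol X,Z)$ with the following property. For every bounded measurable $g$, every $|\gamma|\le M$, and all $\Psi,\Pi$ as in Theorem 1, one has $\mathcal T=\gamma$ when $\eta=\Psi(w)$, for $\Pi$-almost every $w$.*

**Remark 2** The exceptional set may depend on $(g,\gamma)$. By Fubini's theorem, $(g,\gamma)$ may also be random, with any law independent of $W$. Thus the instrument is replaced by the premise that $g$ was not chosen to match the fine fluctuations of $\eta$. This is a substantive premise. The theorem says nothing about the constant functions of Proposition 1, or about a $g$ constructed from $\eta$. The restriction $\beta+d/2\le k$ can be removed; see Remark 4.

### 2.3 Optimal rates of convergence

Take the logistic link, so that $f=W$ has a $\beta$-regular law $\Pi$, and let $\alpha\ge\beta$. We average the excess error over $f$ and take the worst case over the selection mechanism:
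$$\mathcal R_n(\psi_n)=\sup_{|\gamma|\le M,\ \|g\|_{C^\alpha}\le M}\ \int E_{f,g,\gamma}\big[L_n(\psi_n)-L^*\big]\,\Pi(df).$$
The relevant exponent is
$$\kappa=\min\Big\{\frac{2\beta}{2\beta+d},\ 1-\frac{2\beta}{2\alpha+d}\Big\}.\tag{7}$$

To attain it, fix $0<\varepsilon<1$ and an integer $k\ge\alpha+d/2$. Choose powers of $1/2$ with
$$b_1\asymp n^{-1/(2\beta+d)},\qquad b_2\asymp n^{-1/(2\alpha+d)},\qquad h\asymp b_2^{1-\varepsilon}.$$
*Smoothing at scale $b$* will mean fitting a polynomial of degree less than $k$ by least squares in each dyadic cube of side $b$.

Split the data into thirds. Smooth the $Z_i$ of the first third at scale $b_1$, and clip the coordinates to $[1/n,1]$. Call the result $\widetilde p$. Obtain $\widehat f_t$ by smoothing the responses
$$F_t(\widetilde p(\boldsymbol X_i))+\nabla F_t(\widetilde p(\boldsymbol X_i))\cdot\big(Z_i-\widetilde p(\boldsymbol X_i)\big)\tag{8}$$
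of the second third at scale $b_2$. Obtain $\widehat g_t$ in the same way from the last third, with $G_t$ in place of $F_t$. Corrected responses of this kind are standard; see Kennedy (2023). Compute $\widehat\gamma$ from (5) and set
$$\widetilde\psi_n(\boldsymbol x)=I\{F_{\widehat\gamma}(\widetilde p(\boldsymbol x))>0\}.$$

**Theorem 2** *(i) For every $\beta$-regular $\Pi$, $\mathcal R_n(\widetilde\psi_n)=O(n^{-\kappa+\varepsilon})$.*

*(ii) If the $\xi_j$ in (4) are normal, then*
$$\inf_{\psi_n}\mathcal R_n(\psi_n)=n^{-\kappa+o(1)},$$
*even when the rules may depend on $\Pi$ and $\mu$. If all labels are observed, the corresponding infimum is $n^{-2\beta/(2\beta+d)+o(1)}$.*

For $\alpha=\beta$, formula (7) gives $\kappa=\min(2\beta,d)/(2\beta+d)$. If $\beta\le d/2$, the unknown nonignorable mechanism costs nothing in the exponent. Beyond $d/2$, more smoothness makes classification *harder*, because fewer fluctuations of $f$ can be seen above the sampling noise. For $\alpha<\beta$, Theorem 1 gives consistency, but we do not determine the optimal rate.

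## 3 Examples

EXAMPLE 1. A Gaussian field is $\beta$-regular if its reproducing kernel Hilbert space is $\mathcal H^{\beta+d/2}$ and contains its mean. This covers every Matérn field of smoothness $\beta$, with any range and variance (van der Vaart and van Zanten (2011)). Regularity is preserved if the field is multiplied by a smooth positive function, or if a smooth function is added. Hence Theorem 1 applies to an arbitrarily small Matérn perturbation of any smooth log-odds function.

EXAMPLE 2. Let $(\phi_{jl})$ be a sufficiently smooth orthonormal wavelet basis of the cube, with level $j$. The functions $2^{-j(\beta+d/2)}\phi_{jl}$ form a frame of $\mathcal H^{\beta+d/2}$. With uniform coefficients and noninteger $\beta$, (4) gives the uniform law on a ball of $C^\beta$ in its wavelet norm. In this sense Theorem 1 holds for Lebesgue-almost every member of a Hölder ball.

EXAMPLE 3. Let $d=1$, and let $f$ and $g$ be independent Brownian motions with standard normal starting points. Both depend on the only covariate, and they are equally rough. By Itô's formula and Lemma 1 below,
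$$d[f_t,g_t]=(t-\gamma)(A_2-A_1)\,dx,$$
where $A_1,A_2$ are positive functions of $(f(x),g(x),\gamma,t)$. The two terms have opposite signs, which is why (5) examines every dyadic cube. The main step of our proof shows that, whatever $g$ is, they do not nearly cancel everywhere.

**Remark 3** Independence of the *values* $f(\boldsymbol X)$ and $g(\boldsymbol X)$ would not always identify $\gamma$. By (9) below, $(e^{-g},e^{-f})\mapsto(e^{-f_t},e^{-g_t})$ is exactly the Yang–Baxter map $H_I^+$ with parameters $e^{-\gamma},e^{-t}$. Sasada and Uozumi (2022, Theorem 1.1) show that this map sends certain independent generalized beta prime variables to independent variables.

## 4 Proofs

Positive constants $c,C$ may change from line to line. They do not depend on $n$, $h$ or $t$, and they depend on $(g,\gamma)$ only through $M$ and a bound on a Hölder norm of $g$. Put $\ell=\log\{\Psi/(1-\Psi)\}$, so that $f=\ell(W)$.

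Fix $R<\infty$. For the logistic link we also allow $R=\infty$. Write $U\prec V$, or $U=O_\prec(V)$, if for all $a,D>0$,
$$P\{\|W\|_\infty\le R,\ |U|>h^{-a}V\}=O(h^D)\qquad\text{as }h\to0.$$
By the union bound, polynomially many such bounds that hold uniformly also hold simultaneously.

**Lemma 1** *Regard $f_t$ and $g_t$ as functions of the real variables $(f,g,\gamma,t)$.*

*(i) Each of their partial derivatives of positive order is bounded on $\mathbb R^4$, and $\partial_tf_t=1/2$ at the origin.*

*(ii) There are positive functions $A_1,A_2$ such that*
$$\partial_ff_t\,\partial_fg_t=-(t-\gamma)A_1,\qquad\partial_gf_t\,\partial_gg_t=(t-\gamma)A_2.$$
*For $(g,\gamma,t)$ in a compact set and all $f$, one has $A_1\asymp e^{-|f|}$, $A_2\asymp1$ and $|\partial_gf_t|\asymp|t-\gamma|$.*

*(iii) Let $\varphi(w)=\log\{\ell'(w)^2A_1/A_2\}$, evaluated at $f=\ell(w)$. Uniformly for $(g,\gamma,t)$ in a compact set, $\partial_t\varphi$ is bounded, and for all real $z$ and $0<a<1$,*
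$$\operatorname{Leb}\{|w|\le R:\ |\varphi(w)-z|\le a\}\le Ca^c.$$

PROOF OF LEMMA 1

Put $u=e^f$, $v=e^g$, $\theta=e^\gamma$, $\tau=e^t$, and
$$\begin{aligned}Q_1&=1+\tau(u+v+uv),& Q_2&=1+\tau u+\theta v+\theta uv,\\ Q_3&=1+\theta(u+v+uv),& Q_4&=1+\tau u+\theta v+\tau uv.\end{aligned}$$
Since $Q_4+vQ_3=(1+v)Q_2$ and $Q_4+\tau vQ_3=(1+\theta v)Q_1$, equations (2) and (3) give
$$e^{f_t}=uQ_1/Q_2,\qquad e^{g_t}=vQ_3/Q_4.\tag{9}$$
The logarithm of a finite sum of exponentials of linear forms has bounded derivatives of every positive order. At the origin, $\partial_tf_t=3/4-1/4$. This proves (i).

Differentiating (9) gives
$$\begin{aligned}\partial_ff_t&=\frac{\tau u(1+v)}{Q_1}+\frac{1+\theta v}{Q_2},&\partial_gf_t&=(\tau-\theta)\frac{v(1+u)(1+\tau u)}{Q_1Q_2},\\ \partial_fg_t&=-(\tau-\theta)\frac{u(1+v)(1+\theta v)}{Q_3Q_4},&\partial_gg_t&=\frac{\theta v(1+u)}{Q_3}+\frac{1+\tau u}{Q_4}.\end{aligned}$$
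On the compact set, each $Q_i\asymp1+u$ and $(\tau-\theta)/(t-\gamma)\asymp1$, the quotient being extended by continuity. This proves (ii).

The same formulas show that $A_1/A_2=u\,q_2(u)/q_4(u)$, where $q_j$ is a polynomial of degree $j$ whose coefficients are positive smooth functions of $(g,\gamma,t)$. Hence $\partial_t\varphi$ is bounded.

The analytic function $w\mapsto\varphi(w)$ is not constant. Otherwise (ii) would give $\ell'e^{-|\ell|/2}\ge c$ on $\mathbb R$, whereas the integral of $\ell'e^{-|\ell|/2}$ is at most 4. So at every $(w,g,\gamma,t)$, some $\partial_w^j\varphi$ with $j\ge1$ is nonzero. For finite $R$, compactness gives a finite cover by boxes, on each of which one such derivative is bounded away from zero.

If $|\varphi^{(j)}|\ge c$ on an interval, then the part of that interval where $|\varphi-z|\le a$ has measure at most $C_j(a/c)^{1/j}$ (Carbery et al. (1999, Sec. 2)). This proves (iii) for finite $R$. For the logistic link, $\varphi'(w)\to\mp1$ uniformly as $w\to\pm\infty$, which covers $R=\infty$. □

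Call $(\nu_{\boldsymbol x})_{\boldsymbol x\in\mathcal X_h}$ a *family of contrasts* if each $\nu_{\boldsymbol x}$ is a finite linear combination of point evaluations in
$$J_{\boldsymbol x}=\boldsymbol x+[0,(k+1)h]\times[0,h]^{d-1},$$
has absolute coefficients summing to at most $C$, and annihilates polynomials of degree less than $k$. An example is $\nu_{\boldsymbol x}(u)=\Delta u(\boldsymbol x)$. Put
$$V_B=h^d\sum_{\boldsymbol x\in B\cap\mathcal X_h}\operatorname{Var}\Delta W(\boldsymbol x).$$

**Lemma 2** *Let $W$ be $\beta$-regular, with $s=\beta+d/2\le k$.*

*(i) For $\sigma<\beta$, $\|W\|_{C^\sigma}$ has sub-Gaussian tails. In particular, $\|W\|_{C^\sigma}\prec1$ and $\exp\|W\|_\infty\prec1$.*

*(ii) For distinct $\boldsymbol y_1,\dots,\boldsymbol y_m$, the vector $(W(\boldsymbol y_i))_{i\le m}$ has a bounded density. For $m=1$ the bound is uniform in $\boldsymbol y_1$.*

*(iii) For nonrandom contrasts and numbers $c_{\boldsymbol x}$, $\ \sum c_{\boldsymbol x}\nu_{\boldsymbol x}(W)\prec h^\beta(\sum c_{\boldsymbol x}^2)^{1/2}$.*

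*(iv) $\operatorname{Var}\Delta W(\boldsymbol x)\asymp h^{2\beta}$ and $\|\Delta W\|_B-V_B^{1/2}\prec h^{\beta+d/2}$.*

PROOF OF LEMMA 2

For a bounded functional $\Lambda$ on $\mathcal H^s$, the sum $\sum_j\xi_j\Lambda(e_j)$ has variance of order $\|\Lambda\|^2$ and sub-Gaussian norm at most $C\|\Lambda\|$. Applied to increments, this gives a continuous version of $W$, by Sobolev embedding and Kolmogorov's criterion.

(i) We may take $\sigma$ noninteger and use the wavelet descriptions of $C^\sigma$ and $\mathcal H^s$ (Giné and Nickl (2016, Sec. 4.3)). At level $j$ there are $O(2^{jd})$ functionals $\Lambda_{jl}(u)=2^{jd/2}\int u\phi_{jl}$. They satisfy $\|\Lambda_{jl}\|\le C2^{-j\beta}$, and $\|u\|_{C^\sigma}\asymp\sup_{j,l}2^{j\sigma}|\Lambda_{jl}(u)|$. Hence, for large $y$,
$$P\{\|W\|_{C^\sigma}>y\}\le C\sum_j2^{jd}\exp\{-cy^24^{j(\beta-\sigma)}\}\le Ce^{-cy^2}.$$

(ii) The $m$ point evaluations are linearly independent on $\mathcal H^s$. By the lower frame bound, the vectors $(e_j(\boldsymbol y_i))_{i\le m}$ span $\mathbb R^m$. Choose $m$ of them that form a basis, and condition on the other $\xi_j$. For $m=1$, uniformity follows from continuity of the $e_j$ and compactness of the cube.

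(iii) The Bramble–Hilbert lemma (Dupont and Scott (1980)), Sobolev embedding and scaling give
$$\inf_{\deg q<k}\ \sup_{J_{\boldsymbol x}}|u-q|\le Ch^\beta|u|_{\mathcal H^s(J_{\boldsymbol x})},$$
where the right side contains the seminorm of order $s$. The boxes have bounded overlap, so
$$\sum_{\boldsymbol x}\nu_{\boldsymbol x}(u)^2\le Ch^{2\beta}\|u\|_{\mathcal H^s}^2.\tag{10}$$
Thus $\|\sum c_{\boldsymbol x}\nu_{\boldsymbol x}\|\le Ch^\beta(\sum c_{\boldsymbol x}^2)^{1/2}$, which proves (iii).

(iv) The upper variance bound follows from (10). For the lower bound, test the functional on a smooth bump of height one and radius $h/2$ centered at $\boldsymbol x$. Its difference at $\boldsymbol x$ is $\pm1$, and its $\mathcal H^s$ norm is at most $Ch^{-\beta}$.

The matrix $A=(h^{d/2}\Delta e_j(\boldsymbol x))_{\boldsymbol x\in B\cap\mathcal X_h,\,j}$ has Hilbert–Schmidt norm $V_B^{1/2}$. By (10), its operator norm and $\|\Delta w_0\|_B$ are both at most $Ch^{\beta+d/2}$. Theorem 2.1 of Rudelson and Vershynin (2013) gives
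$$P\{|\,\|A\xi\|-\|A\|_{HS}|>y\}\le2\exp(-cy^2/\|A\|^2),$$
and this extends to infinitely many columns by truncation. The claim follows. □

The next lemma is a discrete Gagliardo–Nirenberg type estimate. It lets us linearize high-order differences even when $g$ is very rough.

**Lemma 3** *There is a constant $C_k$, depending only on $k$, with the following property. Let $u:\{0,\dots,N+k-1\}\to\mathbb R^2$ satisfy $|u-u_0|\le\omega\le1$ for some $u_0\in\mathbb R^2$. Suppose that the derivatives of $\Phi:\mathbb R^2\to\mathbb R$ of orders $1,\dots,k+1$ are bounded by $C_\Phi$ within distance $C_k\omega$ of $u_0$. With $Du(i)=u(i+1)-u(i)$, and with $\ell_2$ norms taken over $0\le i<N$,*
$$\big\|D^k\Phi(u)-\nabla\Phi(u_0)\cdot D^ku\big\|_2\le C_kC_\Phi\,\omega\,\big(\|D^ku\|_2+N^{1/2-k}\big).$$

PROOF OF LEMMA 3

In this proof $C$ depends only on $k$. Let $\lambda_i$ be $N^{-k}$ plus the largest average of $|D^ku|$ over subintervals of $\{0,\dots,N-1\}$ containing $i$. Put $\vartheta=\min(1,\lambda_i/\omega)^{1/k}$. We first show that
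$$|D^ju(i)|\le C\omega\vartheta^j,\qquad1\le j\le k.\tag{11}$$

This is clear if $\lambda_i\ge\omega$, so suppose that $\lambda_i<\omega$. The case $j=k$ follows from $|D^ku(i)|\le\lambda_i$. For $j<k$, let $l=\lceil1/\vartheta\rceil\le N$. Take a subinterval of $l$ points containing $i$, and extend it by $k$ points to the right. Let $q$ be the polynomial of degree less than $k$ that agrees with $u$ at the first $k$ points. Repeated summation gives
$$|D^j(u-q)|\le Cl^{k-j}\lambda_i\le C\omega l^{-j},\qquad 0\le j<k,$$
for all differences within the extended interval. In particular, $|q-u_0|\le C\omega$ there. Lagrange interpolation at $k$ points spaced $\lfloor l/k\rfloor+1$ apart then gives $|D^jq(i)|\le C\omega l^{-j}$ for $j\ge1$. This proves (11).

Let $\bar u$ be the polynomial of degree at most $k$ that interpolates $u$ at $i,\dots,i+k$. Newton's formula and (11) give $|\bar u-u_0|\le C\omega$ and $|\bar u^{(j)}|\le C\omega\vartheta^j$ on $[i,i+k]$. Also $\bar u^{(k)}=D^ku(i)$.

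Now $D^k\Phi(u)(i)$ is a weighted average of $(\Phi\circ\bar u)^{(k)}$ over $[i,i+k]$. By the chain rule, this derivative is $\nabla\Phi(\bar u)\cdot D^ku(i)$ plus terms containing at least two derivatives of $\bar u$, of total order $k$. Each such term is at most $CC_\Phi\omega^2\vartheta^k\le CC_\Phi\omega\lambda_i$. Replacing $\nabla\Phi(\bar u)$ by $\nabla\Phi(u_0)$ also costs at most $CC_\Phi\omega\lambda_i$. The Hardy–Littlewood maximal inequality gives $\|\lambda\|_2\le C\|D^ku\|_2+N^{1/2-k}$, which completes the proof. □

Now fix $0<\sigma<\min(\beta,1)$ with $g\in C^\sigma$, and put $a_0=\min(1/3,1-\beta/k)$. Define
$$S_B(t)=\langle\Delta f_t,\Delta g_t\rangle_B,\qquad\Gamma_B=\|\Delta g\|_B^2,\qquad\mathcal E_B=V_B+\Gamma_B,\qquad\mathcal E=\mathcal E_{[0,1)^d}.$$
The quantities $V_B$ and $\Gamma_B$ are nonrandom, and $\mathcal E\ge ch^{2\beta}$.

**Lemma 4** *Under the conditions of Theorem 1,*
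$$\text{(i)}\quad\max_B|S_B(\gamma)|\prec h^{\sigma a_0}\mathcal E,\qquad\qquad\text{(ii)}\quad\mathcal E\prec\inf_{|t|\le M,\ t\ne\gamma}\ \max_B\frac{|S_B(t)-S_B(\gamma)|}{|t-\gamma|}.$$

PROOF OF LEMMA 4

Fix $0<a\le a_0$, and call the dyadic cubes of a side $H\asymp h^a$ *blocks*. For a block $B$, we have $V_B\asymp H^dh^{2\beta}$. The choice of $a_0$ ensures that $(h/H)^k\le Ch^\beta$ and $(h/H)^{d/2}\le CH$.

*Linearization.* Call $\Phi(w,g)$ admissible if its derivatives of orders $1,\dots,k+1$ are bounded by a fixed constant for $|w|\le R+1$. Let $B$ be a block and let $\boldsymbol y\in B$. Apply Lemma 3 to $u=(W,g)$ along each lattice row of $B$, with $u_0=u(\boldsymbol y)$, $N\asymp H/h$ and $\omega\prec H^\sigma$. Square, sum over the rows, and multiply by $h^d$. The terms $N^{1-2k}$ contribute at most $CH^d(h/H)^{2k}\le CV_B$, and $\|\Delta W\|_B^2\prec V_B$ by Lemma 2(iv). Therefore
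$$\big\|\Delta\Phi(W,g)-\partial_w\Phi\,\Delta W-\partial_g\Phi\,\Delta g\big\|_B\prec H^\sigma\mathcal E_B^{1/2},\tag{12}$$
with the derivatives evaluated at $(W(\boldsymbol y),g(\boldsymbol y))$. Lemma 3 is deterministic, so (12) holds simultaneously for all admissible $\Phi$ and all $\boldsymbol y\in B$.

Lemma 2(iii) and (iv) also give, for every dyadic $B'\subset B$,
$$\langle\Delta W,\Delta g\rangle_{B'}\prec h^{\beta+d/2}\Gamma_B^{1/2}\le CH\mathcal E_B,\qquad\|\Delta W\|_B^2-V_B\prec HV_B.\tag{13}$$

Taking $\Phi=\ell(w)$ in (12), we obtain $S_{B'}(\gamma)\prec H^\sigma\mathcal E_B$. Every dyadic cube lies in a block or is a union of blocks, so $a=a_0$ proves (i).

For (ii), let $T_B(t)=\{S_B(t)-S_B(\gamma)\}/(t-\gamma)$. The functions $\Phi_1=(f_t-f)/(t-\gamma)$ and $\Phi_2=(g_t-g)/(t-\gamma)$ are averages of $\partial_tf_t$ and $\partial_tg_t$. By Lemma 1(i) they are admissible, as are $f$ and $g_t$. Hence (12), (13) and Lemma 1(ii) yield, simultaneously in $t$,
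$$\begin{aligned}T_B(t)&=\langle\Delta\Phi_1,\Delta g_t\rangle_B+\langle\Delta f,\Delta\Phi_2\rangle_B\\&=A_2\Gamma_B-\ell'(W(\boldsymbol y))^2A_1V_B+O_\prec(H^\sigma\mathcal E_B).\end{aligned}\tag{14}$$
Let $B_0$ be a block with the largest $\mathcal E_B$, so that $\mathcal E_{B_0}\ge H^d\mathcal E$. We distinguish two cases, which do not depend on $W$.

*Case 1: $\Gamma_{B_0}\ge V_{B_0}/H$.* The first term in (14) dominates. Thus $H^d\mathcal E\prec\inf_t|T_{B_0}(t)|$.

*Case 2: $\Gamma_{B_0}<V_{B_0}/H$.* Now $\mathcal E\le Ch^{2\beta}/H$. Fix distinct points $\boldsymbol y_1,\dots,\boldsymbol y_m\in[0,1)^d$, not depending on $h$, and let $B_i$ be the block containing $\boldsymbol y_i$. Put $z_i=\log(\Gamma_{B_i}/V_{B_i})\in[-\infty,\infty)$. Let $\varphi_{i,t}$ be the function of Lemma 1(iii) with $g=g(\boldsymbol y_i)$. Consider the event
$$\Omega=\Big\{\|W\|_\infty\le R\ \text{ and, for some }|t|\le M,\ \ \max_{i\le m}\big|\varphi_{i,t}(W(\boldsymbol y_i))-z_i\big|\le H^{\sigma/2}\Big\}.$$
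Since $\partial_t\varphi$ is bounded, we may restrict $t$ to a grid of $O(H^{-\sigma/2})$ points if we double the tolerance. For each grid point, Lemma 1(iii) confines every $W(\boldsymbol y_i)$ to a nonrandom set of measure at most $CH^{c\sigma/2}$. Lemma 2(ii) then gives
$$P(\Omega)\le C_mH^{(cm-1)\sigma/2},$$
where $c$ does not depend on $m$. For any given $D$, this is $O(h^D)$ once $m$ is large enough.

On $\{\|W\|_\infty\le R\}\setminus\Omega$, every $t$ has a block $B_i$ in which the logarithms of the two main terms of (14), taken at $\boldsymbol y=\boldsymbol y_i$, differ by more than $H^{\sigma/2}$. The terms themselves then differ by at least $cH^{\sigma/2}$ times their sum. By Lemma 1(ii), that sum is at least $c\,e^{-\|W\|_\infty}\mathcal E_{B_i}$. Since $e^{\|W\|_\infty}\prec1$, the difference dominates the error term in (14). Moreover,
$$H^{\sigma/2}\mathcal E_{B_i}\ge cH^{d+1}h^{2\beta}\ge cH^{d+2}\mathcal E.$$

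In both cases, $H^{d+2}\mathcal E\prec\inf_t\max_B|T_B(t)|$. As $a$ can be arbitrarily small, (ii) follows. □

PROOF OF PROPOSITION 1

Take $p=(1/4,1/4,1/2)$ and $t=\pm M$ in (3). The two models give the same law of $\mathbb D_n$, and they have $2\eta-1=\pm\frac12\tanh(M/2)$. Recall (Devroye et al. (1996, Sec. 2)) that
$$L_n(\psi_n)-L^*=\int|2\eta-1|\,I\big\{\psi_n\ne I\{f>0\}\big\}\,d\mu.\tag{15}$$
So the two excess errors of any rule add up to $\frac12\tanh(M/2)$. □

PROOF OF THEOREM 1

Put $c_0=\sigma a_0/3$. Apply Lemma 4 and the Borel–Cantelli lemma over dyadic $h$, for each integer $R$. For $\Pi$-almost every $w$, all sufficiently small $h$, and all $|t|\le M$, we obtain
$$\max_B|S_B(\gamma)|\le h^{2c_0}\mathcal E,\qquad\max_B|S_B(t)-S_B(\gamma)|\ge h^{c_0}|t-\gamma|\,\mathcal E.\tag{16}$$

Fix such a $w$; constants may now depend on it. The function $p$ is Hölder continuous and its coordinates are bounded away from zero. Almost surely, for large $n$, each kernel window contains at least $cn^{2/(d+2)}$ observations, by A1 and a binomial tail bound on a grid of cubes. Balls pick out only polynomially many subsets of the sample. Hoeffding's inequality, conditional on the $\boldsymbol X_i$, therefore gives $\|\widehat p-p\|_\infty=O(n^{-c})$ almost surely. It follows that $\sup_{t,B}|\widehat S_B(t)-S_B(t)|=O(n^{-c})$.

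By (5) and (16),
$$h^{c_0}|\widehat\gamma-\gamma|\,\mathcal E\le2h^{2c_0}\mathcal E+O(n^{-c}).$$
Since $\mathcal E\ge ch^{2\beta}$ and $h=n^{-o(1)}$, we get $\widehat\gamma\to\gamma$. Continuity of $F$ gives $\|\widehat\eta-\eta\|_\infty\to0$, and (15) gives $L_n(\widehat\psi_n)-L^*\le2\|\widehat\eta-\eta\|_\infty$. □

**Remark 4** One rule can serve all $\beta$. Let $k=k(h)\to\infty$ so slowly that $k^{2k}C_k\le\log(1/h)$, with $C_k$ from Lemma 3, and put $k_0=\lceil\beta+d/2\rceil$. Since $D^k=D^{k-k_0}D^{k_0}$, the norm bounds for $\Delta$ in Lemma 2 grow by at most $2^k$, while the lower variance bound is unchanged. For finite $R$, analyticity gives $C_\Phi\le C^kk!$. All these factors are bounded by a power of $\log(1/h)$ and are absorbed by $\prec$. So Lemma 4 holds with $a_0$ computed from $k_0$, and Theorem 1 and Corollary 1 hold for every $\beta>0$.

PROOF OF COROLLARY 1

If exactly one $t\in[-M,M]$ makes $f_t$ equal almost everywhere to a Hölder function, let $\mathcal T$ be that $t$. Otherwise, if $p$ has a continuous positive version, let $\mathcal T$ be the upper limit as $h\to0$ of the smallest minimizer of $\max_B|S_B(t)|$. In all other cases put $\mathcal T=0$.

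If $g$ has a Hölder version, so does every $f_t$, and (16) gives $\mathcal T=\gamma$. Suppose that it has none. For $t\ne\gamma$, Lemma 1 gives
$$|g(\boldsymbol x)-g(\boldsymbol y)|\le C_t\big(|f_t(\boldsymbol x)-f_t(\boldsymbol y)|+|f(\boldsymbol x)-f(\boldsymbol y)|\big).$$
Since $f=f_\gamma$ is Hölder, no other $f_t$ has a Hölder version. Again $\mathcal T=\gamma$. □

PROOF OF THEOREM 2(i)

Take $R=\infty$. Probabilities now refer jointly to $W$ and the data, and $h$ is of the order of a negative power of $n$.

Apply Bernstein's inequality to the entries of the Gram matrix in each cell. By A1, the following holds outside an event that depends only on the $\boldsymbol X_i$ and has probability $O(n^{-D})$ for every $D$. The smoothing weights at scale $b\in\{b_1,b_2\}$ reproduce polynomials of degree less than $k$, have absolute sum at most $C$, and have sum of squares at most $C/(nb^d)$.

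The bias for $u\in C^{\sigma'}$, $\sigma'<k$, is then at most $Cb^{\sigma'}\|u\|_{C^{\sigma'}}$. Smoothed bounded noise is $O_\prec((nb^d)^{-1/2})$ uniformly in $\boldsymbol x$, by Hoeffding's inequality at finitely many interpolation nodes in each cell. With Lemma 2(i), this gives
$$\|\widetilde p-p\|_\infty\prec\rho:=b_1^\beta.$$
Since $\min_jp_j\ge ce^{-\|W\|_\infty}$, each derivative of $F_t$ and $G_t$ in $(p,t)$ is $O_\prec(1)$ between $p$ and $\widetilde p$.

Let $\mathcal S,\mathcal S'$ be the smoothers based on the second and last thirds. Taylor expansion of (8) gives
$$\widehat f_t=\mathcal Sf_t+r_t+\mathcal N_t,\qquad\widehat g_t=\mathcal S'g_t+r'_t+\mathcal N'_t.$$
Here $\mathcal N_t$ is the smoothed version of the conditionally centered variables $\nabla F_t(\widetilde p(\boldsymbol X_i))\cdot(Z_i-p(\boldsymbol X_i))$, and $\mathcal N'_t$ is defined likewise. The remainders $r_t,r_t'$ and their $t$-derivatives are $O_\prec(\rho^2)$. The noise terms and their $t$-derivatives are $O_\prec(b_2^\alpha)$. These bounds are uniform in $t$: use a grid of mesh $1/n$ and the bound $O_\prec(1)$ on second derivatives.

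Consequently $\widehat f_t-f_t$, $\widehat g_t-g_t$ and their $t$-derivatives are $O_\prec(b_2^\beta)$. By Lemmas 1(i) and 2(i), $\Delta f_t$, $\Delta g_t$ and their $t$-derivatives are $O_\prec(h^\beta)$. Thus
$$\sup_{t,B}\big|\partial_t(\widehat S_B-S_B)(t)\big|\prec b_2^\beta h^\beta.$$
This is smaller than $h^{2\beta}$ by a power of $n$. Lemma 4(ii) and (5) now give
$$h^{2\beta}|\widehat\gamma-\gamma|\prec\max_B|\widehat S_B(\widehat\gamma)-\widehat S_B(\gamma)|\le2\max_B|\widehat S_B(\gamma)|.\tag{17}$$

To bound the right side, note that $\Delta\widehat f_\gamma\prec h^\beta$ and $\Delta\mathcal S'g\prec h^\alpha$. Hence
$$\widehat S_B(\gamma)=\langle\Delta\mathcal SW,\Delta\mathcal S'g\rangle_B+\langle\Delta\mathcal N_\gamma,\Delta\mathcal S'g\rangle_B+\langle\Delta\widehat f_\gamma,\Delta\mathcal N'_\gamma\rangle_B+O_\prec(\rho^2h^\beta).$$
Given the $\boldsymbol X_i$, which are independent of $W$, the functionals $u\mapsto\Delta\mathcal Su(\boldsymbol x)$ form a family of contrasts. By Lemma 2(iii), the first term is $O_\prec(h^{\alpha+\beta+d/2})$.

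For the third term, condition on $W$, all the $\boldsymbol X_i$, and the first two thirds of the data. Distinct lattice points lie in distinct cells of side $b_2$, so the values of $\mathcal N'_\gamma$ there are independent and centered. Each has a coefficient that is $O_\prec(h^{d+\beta})$. Hoeffding's inequality, applied to the underlying observations, gives the bound $O_\prec(h^{\beta+d/2}b_2^\alpha)$. The same argument, conditioning only on $W$, the $\boldsymbol X_i$ and the first third, bounds the second term by $O_\prec(h^{\alpha+d/2}b_2^\alpha)$.

Since $\rho\le Ch^\beta$, (17) yields
$$|\widehat\gamma-\gamma|+\|F_{\widehat\gamma}(\widetilde p)-f\|_\infty\prec\rho_n:=h^{\alpha-\beta+d/2}+\rho\le Cn^{-(1-\varepsilon)\kappa/2}.$$
By (15) and Lemma 2(ii), for every $a>0$ the average excess error is at most
$$\int E\big[|W(\boldsymbol x)|\,I\{|W(\boldsymbol x)|\le n^a\rho_n\}\big]\mu(d\boldsymbol x)+O(n^{-1})=O(n^{2a}\rho_n^2).$$
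All bounds are uniform in $(g,\gamma)$. As $\kappa<1$, a small $a$ proves (i). With all labels observed, smoothing the $Y_i$ at scale $b_1$ and using the same last step gives $n^{-2\beta/(2\beta+d)+o(1)}$. □

PROOF OF THEOREM 2(ii)

It remains to prove the lower bounds. We use a localized form of the integration by parts behind the van Trees inequality (Gill and Levit (1995)).

Fix a small $a>0$ and put $\lambda=1/\log n$. Let $g=\lambda W'$ and $\gamma=\lambda\zeta$, where $W'$ is a centered $(\alpha+a)$-regular Gaussian field, $\zeta$ is standard normal, and $f,W',\zeta$ are independent. By Lemma 2(i), $(g,\gamma)$ violates the constraints in $\mathcal R_n$ with probability $O(e^{-c\log^2n})$. So it is enough to bound the excess error averaged over $\Theta=(f,g,\gamma)$. This is a Gaussian element whose Cameron–Martin norm satisfies
$$\|(u,v,z)\|_{\mathbb H}\asymp\|u\|_{\mathcal H^{\beta+d/2}}+\lambda^{-1}\|v\|_{\mathcal H^{\alpha+a+d/2}}+\lambda^{-1}|z|.$$

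We need two facts (Nualart (2006, Secs. 1.3 and 1.5)). For a smooth $\mathbb H$-valued field $\mathbf v(\Theta)$, the divergence satisfies $E[\partial_{\mathbf v}\Phi]=E[\Phi\operatorname{div}\mathbf v]$ for bounded Lipschitz $\Phi$. Meyer's inequality states that, for $q>1$,
$$\|\operatorname{div}\mathbf v\|_{L_q}\le C_q\Big(\big\|\,\|\mathbf v\|_{\mathbb H}\big\|_{L_q}+\big\|\,\|\nabla\mathbf v\|_{HS}\big\|_{L_q}\Big),\tag{18}$$
where $C_q$ depends only on $q$.

*A sufficient condition.* Fix $\boldsymbol x$, let $r$ be of the order of a negative power of $n$, and put $\Omega_r=\{|f(\boldsymbol x)|\le r\}$. Then $P(\Omega_r)\asymp r$. Let $\mathcal L=\prod_iZ_i\cdot p(\boldsymbol X_i)$ be the likelihood, and put $T=\operatorname{div}\mathbf v-\partial_{\mathbf v}\log\mathcal L$. Suppose that $\mathbf v=(v_1,v_2,v_3)$ satisfies, uniformly in $\boldsymbol x$,
$$E\big[|v_1(\boldsymbol x)-\tfrac12|\,I_{\Omega_r}\big]=o(r),\qquad\|T\|_{L_q}\le C_qn^{-a}/r\quad\text{for all }q\ge2.\tag{19}$$
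We claim that every rule then has average excess error at least $cr^2$.

Write $\psi=\psi_n(\boldsymbol x)$ and $\chi(y)=(r-|y|)_+$. Integration by parts with $\Phi=\chi(f(\boldsymbol x))E[\psi\mid\Theta]$ gives
$$E\big[\psi\,\chi'(f(\boldsymbol x))\,v_1(\boldsymbol x)\big]=E\big[\psi\,\chi(f(\boldsymbol x))\,T\big].$$
By Hölder's inequality the right side is $O(r^{1-1/q}n^{-a})$, which is $o(r)$ for large $q$. Hence $E[\psi\operatorname{sign}f(\boldsymbol x)\,I_{\Omega_r}]=o(r)$.

Let $c_{\boldsymbol x}\asymp1$ be the density of $f(\boldsymbol x)$ at zero. Then
$$\begin{aligned}P\big\{\psi\ne I\{f(\boldsymbol x)>0\},\ \Omega_r\big\}&=P\{0<f(\boldsymbol x)\le r\}-E[\psi\operatorname{sign}f(\boldsymbol x)\,I_{\Omega_r}]\\&=(c_{\boldsymbol x}+o(1))\,r.\end{aligned}$$
On the other hand, $P(\Omega_{r/4})=(c_{\boldsymbol x}/2+o(1))r$. So with probability at least $cr$, the rule disagrees with the best classifier at $\boldsymbol x$ while $|f(\boldsymbol x)|>r/4$. The claim follows from (15). We now give two fields that satisfy (19).

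*First field.* Let $\mathbf v=(v_1,0,0)$, where $v_1$ is a nonrandom smooth bump of height $1/2$ and radius $b_1$ centered at $\boldsymbol x$. Then $\|\mathbf v\|_{\mathbb H}\le Cb_1^{-\beta}$. Given $\Theta$, the score $\partial_{\mathbf v}\log\mathcal L$ is a sum of $n$ independent, centered, bounded terms, each of variance $O(b_1^d)$. By Rosenthal's inequality, its $L_q$ norm is $O((nb_1^d)^{1/2})=O(b_1^{-\beta})$. Thus (19) holds with $r=n^{-a}b_1^\beta$, which gives the lower bound
$$c\,n^{-2a}\,n^{-2\beta/(2\beta+d)}.$$
The argument is unchanged if all labels are observed.

*Second field.* Let $\dot f$ and $\dot g$ be $\partial_tf_t$ and $\partial_tg_t$ at $t=\gamma$. Since all the triples $(f_t,g_t,t)$ give the same $p$, the derivative of $p$ in the direction $(\dot f,\dot g,1)$ is zero. We smooth this direction so that it lies in $\mathbb H$.

Let $\mathcal P$ be a sufficiently regular wavelet projection at scale $b_2$. Put $\sigma'=\beta-a$, which we may assume is not an integer. For $\sigma'<s'\le\alpha+a+d/2$,
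$$\|\mathcal Pu-u\|_\infty\le Cb_2^{\sigma'}\|u\|_{C^{\sigma'}},\qquad\|\mathcal Pu\|_{\mathcal H^{s'}}\le Cb_2^{\sigma'-s'}\|u\|_{C^{\sigma'}}.\tag{20}$$
Take $\mathbf v=(\mathcal P\dot f,\mathcal P\dot g,1)$ and put $m_n=b_2^{\beta-\alpha-d/2}$. For each $n$, this field is smooth and bounded with bounded derivative, by Lemma 1(i).

By Lemmas 1(i) and 2(i), the $C^{\sigma'}$ norms of $\dot f$ and $\dot g$ have moments of every order, bounded in $n$. So (20) bounds the $L_q$ norm of $\|\mathbf v\|_{\mathbb H}$ by $C_q\lambda^{-1}b_2^{-2a}m_n$.

Next, let $\bar\Theta=(\bar f,\bar g,\bar\gamma)$ be an independent centered copy of $\Theta$. Then
$$\|\nabla\mathbf v\|_{HS}^2=E\big[\|\partial_{\bar\Theta}\mathbf v\|_{\mathbb H}^2\mid\Theta\big].$$
The first component of $\partial_{\bar\Theta}\mathbf v$ is $\mathcal P(\bar f\,\partial_f\dot f+\bar g\,\partial_g\dot f+\bar\gamma\,\partial_\gamma\dot f)$. The second is analogous and the third is zero. Since $C^{\sigma'}$ is a Banach algebra, (20) gives the same moment bound for $\|\nabla\mathbf v\|_{HS}$. By (18), it also holds for $\operatorname{div}\mathbf v$.

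Each $\log p_j$ has bounded derivatives in $(f,g)$. Each term of the score is therefore at most
$$C\big(\|\mathcal P\dot f-\dot f\|_\infty+\|\mathcal P\dot g-\dot g\|_\infty\big)$$
in absolute value. The terms are independent and centered given $\Theta$, so the score has $L_q$ norm $O(\sqrt n\,b_2^{\sigma'})=O(b_2^{-a}m_n)$. Altogether $\|T\|_{L_q}\le C_qn^{3a}m_n$, and the second part of (19) holds with $r=n^{-4a}/m_n$.

For the first part, Lemma 1(i) gives
$$|v_1(\boldsymbol x)-\tfrac12|\le\|\mathcal P\dot f-\dot f\|_\infty+C\big(|f(\boldsymbol x)|+|g(\boldsymbol x)|+|\gamma|\big).$$
By Hölder's inequality and independence, the expectation of the right side over $\Omega_r$ is at most $C_qb_2^{\sigma'}r^{1-1/q}+Cr(r+\lambda)$. This is $o(r)$ for large $q$. We obtain the lower bound
$$c\,n^{-8a}m_n^{-2}\asymp n^{-8a}\,n^{-1+2\beta/(2\alpha+d)}.$$
Since $a$ is arbitrarily small, the two lower bounds together prove (ii). □
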